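\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Multi-Period Hulls for Set-Point Tracking with Energy Storage at Fine Time Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Morales strengthened the relaxation of set-point tracking with energy storage by a single-period second-order cone cut and left multi-period hulls for future work. We determine what these hulls add as the period length tends to zero. The unit is fixed and has round-trip efficiency $\eta<1$. The signal is fixed and piecewise smooth; where it asks to charge, its slope vanishes at finitely many points and its size is at most a stated multiple of the power limits. Up to a vanishing error, the exact hulls of all windows of $k$ periods leave a gap proportional to $G_k-G_\infty$, where $G_k$ is the sum of the squared spacings of the first $k+1$ multiples of $\eta/(1+\eta)$ modulo one. This factor is zero only if $\eta=m/n$ with $m+n\le k+1$. Two explicit cuts per window attain the same limit, and the full-horizon hull of the operational set does not improve it. For a full unit and a linearly declining charging request, the optimal solutions of Morales's relaxations charge and discharge simultaneously in a fraction of the periods that tends to one. So do those of the $k$-period hulls, for each $k$ and all but finitely many $\eta$.
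\end{abstract}

\section{Introduction}\label{sec:intro}
A convex storage model can dissipate energy by charging and discharging at once, which a real unit cannot do~\cite{arroyo}. Pozo~\cite{pozo} and Elgersma \emph{et al.}~\cite{elgersma} limit this behavior with the hull of the feasible set of one period. For several periods, Bakhshi and Ostrowski~\cite{bakhshi} give an extended formulation of that hull and Morales~\cite{moralespoly} gives facets. For linear costs, conditions for exact relaxation appear in~\cite{prat,liu}. For the quadratic tracking error, Morales~\cite{morales} derives the hull of the single-period epigraph: a parabolic cylinder or, with power limits, a perspective reformulation. Combined with the inequalities of~\cite{pozo}, the cylinder solves 98.8\% of his hourly instances. He suggests that the other instances fail because the state-of-charge limits couple the periods, and proposes multi-period hulls as a next step.

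This letter determines how far that step can go when the unit and the signal are fixed and the periods become short. Under Assumption~\ref{ass} below, we compute the asymptotic gap left by the exact hulls of all windows of $k$ periods, for each fixed $k$. The share of the gap that they close depends only on $k$ and on the arithmetic of the round-trip efficiency. We also give second-order cone (SOC) cuts that are asymptotically as strong as these hulls, and prove that simultaneous charging and discharging persists (Section~\ref{sec:gap}). In a simple example, it affects almost every period (Section~\ref{sec:case}).

Our tools have known origins. The cut adapts the mixing inequalities of G\"unl\"uk and Pochet~\cite{gunluk} to steps whose size is only approximately fixed. The schedules that we build follow the regular sequences of Hajek~\cite{hajek}, which also arise in sum-up rounding, whose error is at most proportional to the period length~\cite{sager}. The spacings are those of the three-distance theorem~\cite{sos}.

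\section{Set-Point Tracking Problem}\label{sec:model}
We use the notation of~\cite{morales}. A horizon of unit length is split into $T$ periods of length $\Delta=1/T$. The powers $p_t^d,p_t^c$, the state of charge $s_t$, the mode $u_t\in\{0,1\}$, and the epigraph variable $z_t$ satisfy
\begin{subequations}\label{eq:model}
\begin{align}
&s_t=s_{t-1}+\Delta(\eta_cp_t^c-p_t^d/\eta_d),\quad s_{t-1},s_t\in[\underline S,\overline S],\label{eq:dyn}\\
&0\le p_t^d\le\overline P^d(1-u_t),\quad 0\le p_t^c\le\overline P^cu_t,\label{eq:pow}\\
&z_t\ge(p_t^d-p_t^c-p_t^s)^2,\label{eq:epi}
\end{align}
\end{subequations}
with $s_0$ given. Let $V^\star$ be the minimum of $\sum_tz_t$, and let $\mathcal P$ be the operational set of feasible $(\boldsymbol p^d,\boldsymbol p^c,\boldsymbol s)$. In a relaxed solution, we call period $t$ \emph{mixed} if $p_t^dp_t^c>0$, and \emph{pure} otherwise.

The \emph{cylinder relaxation} $\mathcal C_0$, with value $V_0$, consists of~\eqref{eq:dyn}, the bounds $0\le p_t^d\le\overline P^d$ and $0\le p_t^c\le\overline P^c$, and the cut of~\cite{morales},
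\begin{equation}\label{eq:cyl}
z_t\ge(p_t^d-p_t^c-p_t^s)^2+4p_t^dp_t^c .
\end{equation}
The model HCH-SOC of~\cite{morales} adds~\eqref{eq:pow} with $u_t\in[0,1]$ and the inequalities of~\cite{pozo},
\begin{equation}\label{eq:hch}
\underline S+\Delta p_t^d/\eta_d\le s_{t-1}\le\overline S-\Delta\eta_cp_t^c .
\end{equation}
The model HCH-PER further adds the perspective inequality, which is convex and valid for each single period of~\eqref{eq:model}.

The \emph{$k$-period hull relaxation} $\mathcal H_k$ has two requirements. First, for every window $t+1,\dots,t+k$, the variables of those periods, together with $s_t$, lie in the convex hull of the set that~\eqref{eq:model} defines for those periods. Second, $(\boldsymbol p^d,\boldsymbol p^c,\boldsymbol s)\in\conv(\mathcal P)$ over the whole horizon. We compare relaxations after projecting out $\boldsymbol u$.

Let $\eta:=\eta_c\eta_d$ and
\[
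\alpha:=\frac{\eta}{1+\eta},\qquad \eps:=\frac{1-\eta}{1+\eta}=1-2\alpha .
\]

\begin{assumption}\label{ass}
The data of the unit do not depend on $T$, the power limits are positive, $\underline S<\overline S$, and $\eta<1$. The signal is $p_t^s=-q_t$ with $q_t=q(t/T)$, where the charging request $q$ is a fixed continuous function such that:
\begin{enumerate}
\item $[0,1]$ splits into finitely many closed intervals (\emph{pieces}) on which $q$ is $C^1$; on each piece, either $q\le0$, or $q>0$ and $q'\ne0$ in its interior;
\item $2\eps q\le\min\{\overline P^d,\overline P^c\}$.
\end{enumerate}
\end{assumption}

For $\eta=0.81$, the second condition admits requests of 4.7 times the smaller power limit. Throughout, $k$ is fixed and $T\to\infty$. All error terms depend only on $k$, $q$, and the unit.

We rescale the stored energy and the headroom as $\sigma_t:=(s_t-\underline S)/(\Delta\eta_c)$ and $h_t:=(\overline S-s_t)/(\Delta\eta_c)$. Their sum is proportional to $T$. The step and the throughput are
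\begin{align*}
x_t&:=p_t^c-p_t^d/\eta=\sigma_t-\sigma_{t-1}=h_{t-1}-h_t,\\
r_t&:=p_t^c+p_t^d .
\end{align*}
As $p_t^c-p_t^d=\eps r_t+2\alpha x_t$, the cut~\eqref{eq:cyl} reads
\begin{equation}\label{eq:w}
w_t:=z_t-(1-\eps^2)q_t^2+4\alpha q_tx_t\ \ge\ (r_t-\rho_t)^2,
\end{equation}
where $\rho_t:=\eps q_t$. In a pure period, $r_t=\max\{x_t,-\eta x_t\}$, and~\eqref{eq:w} is tight when $z_t$ equals the tracking error. A pure period with throughput $\rho_t$ has step
\begin{equation}\label{eq:ideal}
\alpha J_t\quad\text{or}\quad(\alpha-1)J_t,\qquad J_t:=\rho_t/\alpha .
\end{equation}
In units of $J_t$, both modes therefore rotate the state of charge by $\alpha$ modulo one, whatever the size of the request.

\section{The Gap of the Multi-Period Hulls}\label{sec:gap}
Write $\{y\}$ for the fractional part of $y$. The points $\{i\alpha\}$, $i=0,\dots,k$, cut the circle $\mathbb R/\mathbb Z$ into arcs. Let $\ell_i$ be the length of the arc that ends at $\{i\alpha\}$, with $\ell_i:=0$ if this point repeats an earlier one. Then $\sum_i\ell_i=1$. Define
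\begin{equation}\label{eq:G}
G_k:=\sum_{i=0}^k\ell_i^2\ \ge\ \frac1{k+1},\qquad G_\infty:=\lim_{k\to\infty}G_k .
\end{equation}
The sequence $G_k$ is nonincreasing, and $G_1=1-2\alpha(1-\alpha)$. If $\eta$ is irrational, the points are dense and $G_\infty=0$. If $\eta=m/n$ in lowest terms, then $\alpha=m/(m+n)$ and $G_\infty=1/(m+n)$. Hence
\begin{equation}\label{eq:exact}
G_k=G_\infty\iff\eta=m/n\ \text{ with }\ m+n\le k+1 .
\end{equation}

\subsection{A Multi-Period SOC Cut}
\begin{lemma}\label{lem:rot}
The mean of $\min_i\{y-i\alpha\}$ over $y\in[0,1)$ is $G_k/2$, and, for every real $y$,
\[
\sum_{i=0}^k\ell_i\{y-i\alpha\}=\frac{1-G_k}{2}+\min_{0\le i\le k}\{y-i\alpha\}.
\]
\end{lemma}

\begin{proof}
The minimum is the distance from $y$ back to the start of its arc, so its mean is $\sum_i\ell_i^2/2$. The sum and the minimum are right-continuous and have slope one inside the arcs. At the end of each arc, both drop by its length. They thus differ by a constant, which follows from their means, $1/2$ and $G_k/2$.
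\end{proof}

\begin{proposition}\label{prop:cut}
Let $1\le t\le T-k$ and $q_t>0$. If periods $t+1,\dots,t+k$ are pure and satisfy~\eqref{eq:dyn} and~\eqref{eq:w}, then
\begin{equation}\label{eq:cut}
\sum_{i=0}^k\ell_ih_{t+i}+\xi_t\ \ge\ \frac{1-G_k}{2}J_t,
\end{equation}
where $\xi_t:=\eta^{-1}\sum_{i=1}^k\big(\sqrt{w_{t+i}}+|\rho_{t+i}-\rho_t|\big)$. The same inequality holds with $\sigma_{t+k-i}$ in place of $h_{t+i}$.
\end{proposition}

\begin{proof}
Each step $x_{t+i}$ equals $r_{t+i}$ or $-r_{t+i}/\eta$, so it is within $|r_{t+i}-\rho_t|/\eta$ of one of the values~\eqref{eq:ideal}. By~\eqref{eq:w}, these errors add up to at most $\xi_t$. Let $h'_0,\dots,h'_k$ have those exact values as decrements, and shift this sequence so that $\min_i(h'_i-h_{t+i})=0$. Then $0\le h'_i\le h_{t+i}+\xi_t$. With $y:=h'_0/J_t$, the number $h'_i/J_t$ is nonnegative and congruent to $y-i\alpha$ modulo one, so it is at least $\{y-i\alpha\}$. Lemma~\ref{lem:rot} gives~\eqref{eq:cut}. The sequence $\sigma_{t+k},\dots,\sigma_t$ is also nonnegative and has the steps as decrements, so the same argument applies to it.
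\end{proof}

As $w_t$ is affine in the variables, both cuts are convex and SOC-representable. They are therefore valid for the hull of their window. Let $\mathcal C_k$ be $\mathcal C_0$ with all these cuts added, so that $\mathcal H_k\subseteq\mathcal C_k$. We say that a relaxation has \emph{order $k$} if its feasible set lies between $\mathcal H_k$ and $\mathcal C_k$.

HCH-SOC and HCH-PER have order one. Indeed, both contain $\mathcal H_1$, and~\eqref{eq:hch} gives $h_t\ge p_{t+1}^c$ and $h_{t+1}\ge p_{t+1}^d/\eta$. Hence
\[
(1-\alpha)h_t+\alpha h_{t+1}\ge(1-\alpha)r_{t+1}\ge(1-\alpha)\rho_t-\xi_t,
\]
which is~\eqref{eq:cut} for $k=1$. The second cut follows likewise. HCH-SOC still has order one after adding any linear inequalities valid for~\eqref{eq:dyn}--\eqref{eq:pow}, such as those of~\cite{moralespoly}, because they remove no point of $\conv(\mathcal P)$.

\subsection{Critical Periods}
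The cylinder relaxation is equivalent to a convex quadratic program. Fix an optimal solution, marked with bars, and multipliers $4\alpha\lambda_t$ for the equations $\sigma_t=\sigma_{t-1}+x_t$. Set $\lambda_{T+1}:=0$. The optimality conditions state that $(\bar p_t^d,\bar p_t^c)$ minimizes
\begin{equation}\label{eq:lag}
(r_t-\rho_t)^2+4\alpha(\lambda_t-q_t)x_t
\end{equation}
within the power bounds, that $\lambda_t>\lambda_{t+1}$ only if $\bar h_t=0$, and that $\lambda_t<\lambda_{t+1}$ only if $\bar\sigma_t=0$. Summation by parts then gives, for every point of $\mathcal C_0$,
\begin{equation}\label{eq:excess}
\sum_tz_t-V_0=\sum_te_t+\sum_t\mu_t|\sigma_t-\bar\sigma_t|,
\end{equation}
where $\mu_t:=4\alpha|\lambda_t-\lambda_{t+1}|$ and
\[
e_t:=w_t-\bar w_t+4\alpha(\lambda_t-q_t)(x_t-\bar x_t)\ \ge\ 0 .
\]
Call period $t$ \emph{critical} if $\lambda_t=q_t>0$. Assign each period $t$ to the first piece that contains $t/T$.

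\begin{lemma}\label{lem:crit}
(a) In a critical period, $\bar r_t=\rho_t$ and $e_t=w_t$. All other periods are pure in the barred solution.

(b) If $q_t>0$, then $|\bar r_t-\rho_t|\le2|\lambda_t-q_t|$. If also $t<T$ and $q_{t+1}>0$, then $|\lambda_t-\lambda_{t+1}|\le|q_t-q_{t+1}|$.

(c) The critical periods of a piece, if any, form an interval $t_1,\dots,t_2$, which we call a \emph{stretch}. For $t_1\le t<t_2$, we have $\bar h_t=0$ if $q$ decreases on the piece, and $\bar\sigma_t=0$ if it increases.
\end{lemma}

\begin{proof}
(a) The first claim follows from~\eqref{eq:lag}. In a mixed period, both powers can be lowered without changing $x_t$, so $0<\bar r_t\le\rho_t$. Thus $q_t>0$ and, by Assumption~\ref{ass}, no power bound is active. As $r_t$ and $x_t$ are independent coordinates, stationarity of~\eqref{eq:lag} gives $\lambda_t=q_t$.

(b) In a pure period, $\bar r_t$ minimizes $(r-\rho_t)^2+\beta r$ over an interval that contains $\rho_t$, with $|\beta|\le4|\lambda_t-q_t|$. With (a), this proves the first bound. Next, compare the minimizer of~\eqref{eq:lag} with the two steps~\eqref{eq:ideal}. This shows that $\bar x_t>0$ if $\lambda_t<q_t$, and $\bar x_t<0$ if $\lambda_t>q_t$. If $\lambda_t>\lambda_{t+1}$, the unit is full at time $t$, so $\bar x_t\ge0\ge\bar x_{t+1}$ and
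\begin{equation}\label{eq:between}
q_t\ge\lambda_t>\lambda_{t+1}\ge q_{t+1}.
\end{equation}
If $\lambda_t<\lambda_{t+1}$, the unit is empty and all these inequalities are reversed. The second bound follows.

(c) Let $q_t>q_{t+1}>0$. Then either $\lambda_t=\lambda_{t+1}$ or~\eqref{eq:between} holds. In both cases, the sign of $q_t-\lambda_t$ does not increase from $t$ to $t+1$, so its zeros are consecutive. For two consecutive zeros, $\lambda_t>\lambda_{t+1}$ and hence $\bar h_t=0$. The increasing case is symmetric.
\end{proof}

The signal and the limits of the unit will enter the gap only through the bounded quantity
\[
W:=\eps\sum_{\text{stretches}}\big|q_{t_1}^2-q_{t_2}^2\big| .
\]
For $t_1\le t<t_2$, we have $\mu_t=4\alpha|q_t-q_{t+1}|$. Therefore
\begin{equation}\label{eq:mu}
T\mu_t=4\alpha|q'(t/T)|+o(1),\qquad \sum\mu_tJ_t=2W+o(1),
\end{equation}
where the first estimate is uniform and the sum covers these $t$ in all stretches.

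\subsection{The Asymptotic Gap}
\begin{theorem}\label{thm:gap}
Under Assumption~\ref{ass}, fix $k\ge1$ and let $V_k$ be the value of any relaxation of order $k$. As $T\to\infty$,
\begin{align*}
V_k&=V_0+(1-G_k)W+o(1),\\
V^\star&=V_0+(1-G_\infty)W+o(1).
\end{align*}
In particular, $V^\star-V_k=(G_k-G_\infty)W+o(1)$.
\end{theorem}

\begin{proof}
We describe the stretches in which the unit is full, where $|\sigma_t-\bar\sigma_t|=h_t$ for $t_1\le t<t_2$. For the others, replace $h_t$ with $\sigma_t$ and read time backward, as in Proposition~\ref{prop:cut}. We use throughout that $q_t$, $\rho_t$, and $J_t$ change by $O(1/T)$ per period.

\emph{Step 1: lower bounds.} Take a point of $\mathcal C_k$ and let $E:=\sum_te_t$. In each stretch, consider the indices $t$ with $t_1\le t<t_2-k$. For each, let $\delta_t\ge0$ be the slack of~\eqref{eq:cut}, and let $\nu_t:=\min_{0\le i\le k}\mu_{t+i}$. As $\sum_i\ell_i=1$,
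\begin{align*}
\sum_t\mu_t|\sigma_t-\bar\sigma_t|&\ge\sum_t\nu_t\sum_i\ell_ih_{t+i}\\
&=\sum_t\nu_t\Big(\frac{1-G_k}{2}J_t+\delta_t-\xi_t\Big).
\end{align*}
By~\eqref{eq:mu} and the uniform continuity of $q'$ on each piece, $\nu_t=\mu_t+o(1/T)=O(1/T)$. Thus $\sum_t\nu_tJ_t=2W+o(1)$. Since $w_t=e_t$ on stretches, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:xi}
\sum_t\nu_t\xi_t=O\big(\sqrt{E/T}+1/T\big)\le E/2+O(1/T).
\end{equation}
Substituting in~\eqref{eq:excess},
\begin{equation}\label{eq:lower}
\sum_tz_t-V_0\ge(1-G_k)W+\frac E2+\sum_t\nu_t\delta_t-o(1).
\end{equation}
This proves the lower bound on $V_k$. Solutions of~\eqref{eq:model} satisfy~\eqref{eq:lower} for every fixed $k$. As $W$ is bounded, letting $k\to\infty$ after $T\to\infty$ proves the lower bound on $V^\star$.

\emph{Step 2: reduction to runs.} Let $L:=\lceil T^{1/3}\rceil$, with $T$ so large that $L>k$. Split the horizon into blocks of $L$ to $2L$ periods. A block is \emph{inner} if it has two neighbors and all three lie in one stretch. A \emph{run} is a maximal sequence of consecutive inner blocks. Each stretch contains at most one run and meets at most four other blocks.

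Suppose that feasible states within $O(1)$ of $\bar\sigma_t$ are prescribed at both ends of each run. Prescribe $\bar\sigma_t$ at all other ends of non-inner blocks. We fill the non-inner blocks with pure periods that contribute $o(1)$ to~\eqref{eq:excess}.

If a block has no critical period, or has a period with $q_t\le0$, it is not adjacent to a run. We keep the steps $\bar x_t$ and realize them by pure periods. Only critical periods change, and in them $0\le r_t\le\rho_t$. There are $O(L)$ of these in total, each within $2L$ periods of a nonpositive request. Each thus has $e_t\le\rho_t^2=O(L^2/T^2)$.

Each of the $O(1)$ remaining non-inner blocks has $q_t>0$ throughout and contains a critical period. Let $\rho$ be the value of $\rho_t$ in that period. By Lemma~\ref{lem:crit}(b), $\lambda_t-q_t$ and $\bar r_t-\rho$ are $O(L/T)$ in the block. If the block has $N$ periods, its prescribed total step $X$ is therefore within $O(1)$ of $[-N\rho/\eta,N\rho]$. So
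\[
X=j(-\rho/\eta+\beta)+(N-j)(\rho+\beta)
\]
for some $j\in\{0,\dots,N\}$ and $\beta=O(1/L)$. These $N$ steps respect the power limits for large $T$.

If the block starts in the upper half of the state range, we take the $j$ smaller steps first. The trajectory is then convex, so it never exceeds its higher end. It moves by $O(L)=o(T)$, so it cannot reach the lower limit. In the lower half, we use the opposite order. Each period has $e_t=O(1/L^2+L/T)$. Moreover, $|\sigma_t-\bar\sigma_t|=O(L)$, and $\mu_t=O(1/T)$ wherever $\sigma_t\ne\bar\sigma_t$, again by Lemma~\ref{lem:crit}(b). The block contributes $O(1/L+L^2/T)=o(1)$.

It remains to fill each run, say periods $a+1,\dots,b$.

\emph{Step 3: upper bound on $V^\star$.} Use pure periods with $h_t:=J_t\{-t\alpha\}$ for $a\le t\le b$. Every step is within $O(1/T)$ of a value in~\eqref{eq:ideal}, so it is feasible and $e_t=O(1/T^2)$. The sequence $\{-t\alpha\}$ has mean $(1-G_\infty)/2$, by periodicity if $\alpha$ is rational and by equidistribution otherwise. Its deviations from this mean therefore add up to $o(T)$ on every subinterval of $1,\dots,T$, uniformly. By~\eqref{eq:mu}, the weights $T\mu_tJ_t$ can be approximated uniformly, to any accuracy, by a fixed step function of $t/T$. Summing over the runs, we obtain $\sum\mu_th_t\le(1-G_\infty)W+o(1)$. Now~\eqref{eq:excess} gives the bound.

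\emph{Step 4: upper bound on $V_k$.} We construct a point of $\mathcal H_k$. Let $M:=\eps\max|q|/\alpha$, so that $J_t\le M$. For $a\le t\le b$ and $j\in\{a,b\}$, let $\gamma_t^j:=\max\{0,1-|t-j|/L\}$ and
\begin{align*}
h_t&:=\tfrac12(1-G_k)J_t+M(\gamma_t^a+\gamma_t^b)+L^{-1/2},\\
\tilde v_t&:=(-1)^t\,\tfrac12(1-G_1)J_t=(-1)^t(1-\alpha)\rho_t,\\
v_t&:=\tilde v_t-\gamma_t^a\tilde v_a-\gamma_t^b\tilde v_b .
\end{align*}
Then $v_a=v_b=0$ because $b-a\ge L$, and $|v_t|\le h_t$ because $G_k\le G_1$. Put $\kappa_t:=1/L$ if $t$ is within $L$ of $a$ or $b$, and $\kappa_t:=1/T$ otherwise. All headrooms below are $O(1)$, so the lower state limit holds for large $T$.

Consider the two pure schedules with headrooms $h_t+v_t$ and $h_t-v_t$. Up to $O(\kappa_t)$, one has step $2(1-\alpha)\rho_t$ in period $t$ and the other has the opposite step. By Assumption~\ref{ass}, both respect the power limits for large $T$. They agree at the ends of the runs, so Step~2 extends them in the same way to points of $\mathcal P$. We take $(\boldsymbol p^d,\boldsymbol p^c,\boldsymbol s)$ to be their average. It lies in $\conv(\mathcal P)$ and, in the run, has headroom $h_t$ and powers
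\[
p_t^c=(1-\alpha)\rho_t+O(\kappa_t),\qquad p_t^d=\alpha\rho_t+O(\kappa_t).
\]
These powers are also the mean of a random pure period that charges at $p_t^c/(1-\alpha)$ with probability $1-\alpha$ and discharges at $p_t^d/\alpha$ otherwise. Set $u_t:=1-\alpha$, and let $z_t$ be the expected tracking error of this random period. Both outcomes have throughput $\rho_t+O(\kappa_t)$. They thus respect the power limits, and $e_t=w_t=O(\kappa_t^2)$.

We now show that the point lies in the hull of every window $t+1,\dots,t+k$, by writing it as the mean of a random feasible schedule of that window. Suppose first that the window lies in the run. Draw $y$ uniformly from $[0,1)$ and let $y_i:=\{y-i\alpha\}$. In period $t+i$, take the discharging outcome if $y_{i-1}<\alpha$, which has probability $\alpha$, and the charging outcome otherwise. The step is then $J_t(y_{i-1}-y_i)+O(1/L)$. Start from the headroom
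\[
h_t+J_t\Big(y_0-\min_{0\le j\le k}y_j-\frac{1-G_k}{2}\Big),
\]
whose mean is $h_t$ by Lemma~\ref{lem:rot}. After $i$ periods, the headroom is at least
\[
J_t\big(y_i-\min_jy_j\big)+L^{-1/2}-O(1/L)\ \ge\ 0
\]
for large $T$. The random schedule is thus feasible and has the required mean.

A window that lies only partly in the run contains exactly one of its ends and meets no other run. We use the same random outcomes inside the run and the schedule of Step~2 outside. We fix the headroom at that end to $h_a$ or $h_b$, which is at least $M+L^{-1/2}$. Inside the run, the random headroom differs from this value by at most $M+O(1/L)$, so it stays nonnegative. The means are again correct, because those of the steps are. Windows that meet no run already satisfy~\eqref{eq:model}.

The point therefore lies in $\mathcal H_k$. Over the runs, $\sum e_t=O(1/L)$ and, by~\eqref{eq:mu},
\[
\sum\mu_th_t\le(1-G_k)W+o(1)+O\big(L/T+L^{-1/2}\big).
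\]
With Step~2 and~\eqref{eq:excess}, this completes the proof.
\end{proof}

If $V_1$ denotes the value of HCH-SOC or HCH-PER, Theorem~\ref{thm:gap} yields
\begin{equation}\label{eq:share}
V^\star-V_k=\frac{G_k-G_\infty}{G_1-G_\infty}\,(V^\star-V_1)+o(1).
\end{equation}
The factor involves neither the signal nor the size of the unit, and it vanishes only in the case~\eqref{eq:exact}. Since $\mathcal C_k$ and $\mathcal H_k$ both have order $k$, the cuts~\eqref{eq:cut} leave only $o(1)$ to be gained from all other $k$-period cuts and $\conv(\mathcal P)$ together.

Physically, a full unit that is asked to charge keeps absorbing power by cycling between its two modes. Cycling needs headroom, and headroom has the price $\mu_t$. A real unit needs $(1-G_\infty)J_t/2$ of it on average. A window sees only $k+1$ points of the rotation and can shift them until the fullest one touches the limit, so it needs only $(1-G_k)J_t/2$.

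\subsection{Simultaneous Charging and Discharging}
\begin{theorem}\label{thm:mixed}
Under Assumption~\ref{ass}, fix $k\ge1$. For each $T$, take any optimal solution of any relaxation of order $k$.

(a) If $G_k>G_\infty$ and $\liminf_TW>0$, the solution has $\Omega(T)$ mixed periods.

(b) If $k=1$, or if $\eta$ lies outside a finite set that depends only on $k$, all but $o(T)$ of the critical periods are mixed.
\end{theorem}

\begin{proof}
(a) Fix $k'$ with $G_{k'}<G_k$, and suppose that $N$ periods are mixed. By Proposition~\ref{prop:cut}, the cuts for windows of length $k'$ hold in all but at most $k'N$ windows. Repeat Step~1 with $k'$ and without those windows, each of which has $\nu_tJ_t=O(1/T)$. This gives
\[
V_k-V_0\ge(1-G_{k'})W-O(N/T)-o(1).
\]
Theorem~\ref{thm:gap} then forces $N=\Omega(T)$.

(b) Suppose first that $\Lambda(\zeta):=\sum_i\ell_i\zeta^i$ has no zero with $|\zeta|=1$. Theorem~\ref{thm:gap}, \eqref{eq:lower}, and~\eqref{eq:xi} give $E=o(1)$ and $\sum_t\nu_t(\delta_t+\xi_t)=o(1)$. By~\eqref{eq:mu}, $T\nu_t$ is bounded away from zero outside any fixed neighborhood of the ends of the pieces. Hence, for all but $o(T)$ indices $t$ of a stretch,
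\[
\sum_i\ell_ih_{t+i}=\tfrac12(1-G_k)J_t+o(1).
\]
Subtracting consecutive equations shows that $\sum_i\ell_ix_{t+i}=o(1)$ for all but $o(T)$ of them. The steps are bounded. Thus, setting $x_t:=0$ outside the stretch and using Parseval's identity,
\[
\min_{|\zeta|=1}|\Lambda(\zeta)|^2\sum_tx_t^2\le\sum_{t\in\mathbb Z}\Big(\sum_i\ell_ix_{t+i}\Big)^2=o(T).
\]
A pure critical period has $\rho_t\le r_t+\sqrt{e_t}\le|x_t|+\sqrt{e_t}$. The sum of $\rho_t^2$ over such periods is therefore $o(T)$. As $\rho_t$ is also bounded away from zero outside those neighborhoods, there are $o(T)$ such periods.

It remains to locate the zeros of $\Lambda$. For $k=1$, we have $|\Lambda(\zeta)|=|1-\alpha+\alpha\zeta|\ge\eps>0$ on the unit circle. For general $k$, exclude the finitely many rational $\alpha$ with denominator at most $k$. Then $m_1/n_1<\alpha<m_2/n_2$ for two consecutive Farey fractions of order $k$. These satisfy $m_2n_1-m_1n_2=1$ and $n_1+n_2>k$. With $\beta_1:=n_1\alpha-m_1$ and $\beta_2:=m_2-n_2\alpha$, the three-distance theorem~\cite{sos} takes the form
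\[
\ell_i=\beta_2\,\mathbf 1[i<n_1]+\beta_1\,\mathbf 1[i>k-n_2].
\]
(The right side is the distance back to the point with index $i-n_1$, $i+n_2$, or $i+n_2-n_1$, so it is at least $\ell_i$, and these values add up to one.) Consequently,
\[
(1-\zeta)\Lambda(\zeta)=\beta_2(1-\zeta^{n_1})+\beta_1\zeta^{k+1-n_2}(1-\zeta^{n_2}).
\]
Let $\Lambda(\zeta)=0$ with $|\zeta|=1$. Then $\zeta\ne1$ and, as $n_1$ and $n_2$ are coprime, neither term on the right vanishes. So
\[
-\beta_2/\beta_1=\zeta^{k+1-n_2}\,\frac{1-\zeta^{n_2}}{1-\zeta^{n_1}} .
\]
Equating this real number with its conjugate gives $\zeta^{2k+2-n_1-n_2}=1$, where the exponent is at least two. This leaves finitely many $\zeta$. Each determines $\beta_2/\beta_1$, and hence $\alpha$ within the Farey interval. There are finitely many intervals, so finitely many $\eta$ are excluded.
\end{proof}

\section{Case Study}\label{sec:case}
Consider any lossy unit that starts full and a surplus that declines linearly, $q(\tau)=Q(1-\tau)$, with $0<2\eps Q\le\min\{\overline P^d,\overline P^c\}$. The point $\bar p_t^c=(1-\alpha)\rho_t$, $\bar p_t^d=\alpha\rho_t$, $\bar s_t=\overline S$ meets the optimality conditions with $\lambda_t=q_t$. All periods but the last are critical, and $W\to\eps Q^2$. By Theorem~\ref{thm:gap},
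\[
\lim_{T\to\infty}(V^\star-V_k)=(G_k-G_\infty)\,\eps Q^2 .
\]
By Theorem~\ref{thm:mixed}, every optimal solution of HCH-SOC or HCH-PER has $T-o(T)$ mixed periods. For each $k$, the same holds for $\mathcal H_k$, except for finitely many efficiencies.

Table~\ref{tab:share} evaluates the factor in~\eqref{eq:share}. Its entries are limits computed from~\eqref{eq:G}; no solver is involved.

\begin{table}[h]
\renewcommand{\arraystretch}{1.1}
\caption{Limiting share (\%) of the HCH-SOC gap left by $k$-period hulls}
\label{tab:share}
\centering
\begin{tabular}{cccccc}
\hline
$\eta$ & $k=2$ & $k=4$ & $k=8$ & $k=16$ & Least $k$ with share 0\\
\hline
0.80 & 75.0 & 37.5 & 0 & 0 & 8\\
0.81 & 81.2 & 52.4 & 21.4 & 13.9 & 180\\
0.90 & 88.9 & 69.1 & 37.0 & 2.5 & 18\\
0.95 & 94.7 & 84.8 & 66.5 & 36.6 & 38\\
\hline
\end{tabular}
\end{table}

Short windows do little for efficient units. As $2\alpha=1-\eps$, the points $\{i\alpha\}$ with even and odd index lie in two intervals of total length $(k-1)\eps$. Thus $G_k\ge\frac12(1-(k-1)\eps)^2$ whenever $(k-1)\eps\le1$. For fixed $k$, the share left tends to 100\% as $\eta\to1$.

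These limits do not conflict with the hourly results of~\cite{morales}, since we claim no rate of convergence and no uniformity in $\eta$. In this example, $V^\star$ grows linearly with $T$, so the relative gap vanishes. Refining the time grid thus makes the bound of HCH-SOC relatively accurate, while its schedule becomes unrealizable in almost every period.

\section{Conclusions}\label{sec:conclusions}
For a fixed unit and a signal that satisfy Assumption~\ref{ass}, the strength of $k$-period hulls at fine resolution is governed by the rotation through $\eta/(1+\eta)$. Where a gap persists, they close it only if $\eta=m/n$ with $m+n\le k+1$. Otherwise, their optimal solutions charge and discharge simultaneously in a positive fraction of the periods. Two SOC cuts per window deliver all of their asymptotic gain. Windows that grow with $T$, and error bounds that are uniform in $\eta$, are left open.

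\end{document}
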